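# WHEN PENNISI–McCORMICK SOLUTIONS SURVIVE PERTURBATION IN INFINITE DIMENSIONS: A MORSE INDEX CRITERION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Byrd, Cocola, and Tapia showed that the Pennisi–McCormick conditions remain sufficient for local optimality in infinite dimensions when the constraints are finite in number. In finite dimensions these conditions also guarantee that nearby feasible problems have nearby solutions. We show that this guarantee fails in Hilbert space, even with two quadratic constraints satisfying the Mangasarian–Fromovitz condition, and we determine exactly when it holds. Consider a $C^2$ program with finitely many constraints in a Banach space, and a point satisfying the coercive Pennisi–McCormick conditions. No constraint qualification is assumed. Let $D$ be the number of binding constraints minus the rank of their gradients. Then all $C^2$-close problems that are feasible near the point attain their minima on a fixed small neighborhood if and only if the following holds: whenever the Lagrangian Hessian of a Fritz John multiplier has Morse index less than $D$ on the null space of these gradients, it is coercive on a closed subspace of finite codimension. The same criterion characterizes compactness of the minimizing sequences of all these problems, and solvability of their quadratic penalty subproblems for large penalty parameters.

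**Key words.** nonlinear programming, infinite-dimensional spaces, second-order sufficiency, existence of perturbed solutions, Morse index, Legendre forms

**AMS subject classifications.** 90C30, 90C31, 90C48

## 1. Introduction.

This paper concerns the program

$$
\begin{aligned}
&\text{minimize} && f(x)\\
&\text{subject to} && h_i(x)=0,\quad i=1,\dots,m,\\
&&& g_i(x)\ge 0,\quad i=1,\dots,p,
\end{aligned}\tag{1.1}
$$

in a real Banach space $X$. The data are twice continuously Fréchet differentiable near a feasible point $x^*$. Second-order sufficient conditions at $x^*$ are valued largely because they allow one to solve a nearby problem, or a penalty subproblem, in place of (1.1). We ask when these other problems have solutions.

We normalize $x^*=0$ and $f(0)=0$. We discard the inequalities that are not binding at $0$, since they stay inactive near $0$ under small perturbations. With $n=m+p$, put

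$$
c=(h,-g),\qquad F=(f,c):X\to\mathbb R\times\mathbb R^n,\qquad \mathcal K=\{0\}^m\times(-\infty,0]^p .
$$

Thus $F(0)=0$, and $x$ is feasible when $c(x)\in\mathcal K$. Let $d(y)$ be the Euclidean distance from $y$ to $\mathcal K$, and set

$$
A=c'(0),\qquad N=\ker A,\qquad D=n-\operatorname{rank}A .
$$

A *Fritz John multiplier* is a nonzero vector $\nu=(\nu_0,\nu_c)$ with $\nu_0\ge0$, $\nu_c\in\mathbb R^m\times[0,\infty)^p$, and $\nu\cdot F'(0)=0$. Its Lagrangian is $\ell_\nu=\nu\cdot F$. The cone of critical directions is $\mathcal H=\{z: Az\in\mathcal K,\ f'(0)z=0\}$. The classical theorem of Pennisi and McCormick (see [7]) was carried over to infinite dimensions in the following form.

**THEOREM 1.1** (Byrd–Cocola–Tapia [4]). *The point $0$ is a strict local solution of* (1.1) *if there are a multiplier $\nu^*$ with $\nu_0^*=1$ and a number $\alpha>0$ such that $\ell_*:=\ell_{\nu^*}$ satisfies*

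$$
\ell_*''(0)(z,z)\ge\alpha\|z\|^2\qquad\text{for all } z\in\mathcal H. \tag{PM}
$$

Let $U$ be a small closed convex neighborhood of $0$. We call $\tilde F=(\tilde f,\tilde c)$ a *$\delta$-perturbation* if

- $\tilde F$ is $C^2$ on an open set containing $U$;
- $\tilde F-F$ and its first two derivatives have norm at most $\delta$ on $U$;
- $\tilde c(x)\in\mathcal K$ for some $x\in U$ with $\|x\|\le\delta$.

Under the Mangasarian–Fromovitz constraint qualification (MFCQ), the last requirement follows from the others for small $\delta$, after $\delta$ is multiplied by a constant [12]. The perturbed problem is

$$
\text{minimize }\tilde f(x)\quad\text{subject to }\tilde c(x)\in\mathcal K,\ x\in U. \tag{1.2}
$$

We write $\tilde v$ for its infimum. Its quadratic penalty function with parameter $\rho>0$ is

$$
\tilde\Psi_\rho(x)=\tilde f(x)+\tfrac\rho2\,d(\tilde c(x))^2 .
$$

Two properties of a multiplier $\nu$ will matter. Its *index* $\operatorname{ind}\nu\in\{0,1,\dots,\infty\}$ is the supremum of the dimensions of the subspaces of $N$ on which $\ell_\nu''(0)$ is negative definite. We call $\nu$ *Legendre* if $\ell_\nu''(0)$ is coercive on some closed subspace of finite codimension. In Hilbert space this says that $\ell_\nu''(0)$ is a Legendre form in the sense of Hestenes [8].

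Our main result, Theorem 3.4, states that under (PM) problem (1.2) is solvable for all sufficiently small perturbations if and only if

$$
\text{every Fritz John multiplier }\nu\text{ with }\operatorname{ind}\nu<D\text{ is Legendre.} \tag{I}
$$

Condition (I) is automatic in finite dimensions. It involves only the first two derivatives of the data at $0$, and it requires neither weak lower semicontinuity nor weakly closed feasible sets.

## 2. Past work on the existence of perturbed solutions.

In finite dimensions (1.2) is solvable by compactness, and (PM) keeps its solutions near $0$. This reasoning underlies the penalty and barrier theory of Fiacco and McCormick [7] and the persistence results of Robinson [14]. In infinite dimensions one usually assumes weak compactness and lower semicontinuity, or else a strong regularity condition [13], or one works with approximate solutions. See [2] for these approaches, and [16] for no-gap optimality conditions with finitely many nonlinear constraints.

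The closest earlier work is that of Wachsmuth [17]. He constructs a problem that satisfies a second-order sufficient condition and has arbitrarily small linear perturbations without local solutions. His example has the infinitely many constraints $|u(\sigma)|\le t$. The Maurer–Zowe counterexample to sufficiency [10] also has infinitely many constraints, and the point of [4] is that the difficulty disappears when their number is finite. For existence it does not disappear.

**Example 2.1.** In $X=\mathbb R\times L^2(0,1)$ consider

$$
\text{minimize } t\quad\text{subject to}\quad t\ge\int_0^1u^2\,d\sigma,\qquad t\ge\varepsilon-\int_0^1(2+\sigma)u^2\,d\sigma. \tag{2.1}
$$

MFCQ holds at every feasible point. For $\varepsilon=0$, the origin satisfies (PM) with constraint multipliers $(1,0)$.

Let $\varepsilon>0$. A local solution would have multipliers $(1-\theta,\theta)$ with $0\le\theta\le1$ and

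$$
\bigl(1-\theta-\theta(2+\sigma)\bigr)u(\sigma)=0\quad\text{a.e.} \tag{2.2}
$$

The first factor has at most one zero. Hence $u=0$, and then $t=\varepsilon$. But for small $u\ne0$ the point $(\varepsilon-\int(2+\sigma)u^2,\,u)$ is feasible and better. So (2.1) has no local solution for any $\varepsilon>0$.

Even for $\varepsilon=0$, neither the quadratic penalty function nor the logarithmic barrier function has a local minimizer, whatever the parameter. Indeed, a stationary point of either satisfies (2.2). Thus $u=0$, the two constraint values coincide, and $\theta=\frac12$. The second derivative in a direction $(0,z)$ is then $-\int(1+\sigma)z^2$, which is negative for $z\neq0$.

In this example $D=1$, and the multiplier with $\theta=\frac14$ has Hessian $\frac12\int(1-\sigma)z^2$. It has index $0$ and is not Legendre, so (I) fails.

Index bounds for multipliers are familiar as *necessary optimality* conditions. At a local solution, the conditions in Arutyunov's book [1] provide a multiplier of index at most $D$. For global solutions of quadratic programs with two quadratic constraints, Yuan [18] and Peng and Yuan [11] showed that, under suitable regularity, the Lagrangian Hessian has at most one negative eigenvalue. This is one fewer than the local conditions allow. Proposition 3.2 below obtains a similar gain of one, for limits of penalty multipliers of nonquadratic problems. We know of no earlier use of such bounds to characterize existence.

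## 3. The index criterion in Banach spaces.

Throughout this section (PM) is assumed, and $C$ denotes constants that may change from line to line. The first lemma collects two standard consequences of (PM): a Hilbert structure (see [2]) and a growth estimate of augmented Lagrangian type (compare [15]).

**LEMMA 3.1.** *The space $X$ has an equivalent Hilbert norm. There are $r_0,\alpha_0,C_0>0$ such that $F,F',F''$ are bounded on the ball $\|x\|\le r_0$ and, for $x$ in this ball and all $y\in\mathcal K$,*

$$
\ell_*(x)-\nu_c^*\cdot y\ge\alpha_0\|x\|^2-C_0|y-c(x)|^2, \tag{3.1}
$$

$$
f(x)\ge\alpha_0\|x\|^2-C_0\,d(c(x)). \tag{3.2}
$$

*Proof.* We have $f'(0)=-\nu_c^*\cdot A$, so $N\subset\mathcal H$. By (PM), $\ell_*''(0)$ is an inner product on $N$ that induces an equivalent norm. Since $N$ is closed and has finite codimension, the first claim follows. We now use a Hilbert norm, adjusting $\alpha$.

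Let $\sigma=-\nu_c^*\cdot y\ge0$, and let $z$ be the projection of $x$ onto $\mathcal H$. Hoffman's error bound [9], applied in the finite-dimensional space $N^\perp$, gives for small $x$

$$
\|x-z\|\le C\bigl(d(Ax)+|\nu_c^*\cdot Ax|\bigr)\le C\bigl(|y-c(x)|+\|x\|^2+\sigma\bigr).
$$

Since $\|z\|\le\|x\|$, (PM) yields $\ell_*''(0)(x,x)\ge\alpha\|x\|^2-C\|x\|\|x-z\|$. By Taylor's theorem,

$$
\ell_*(x)+\sigma\ge\tfrac\alpha2\|x\|^2-o(\|x\|^2)-C\|x\|\,|y-c(x)|+(1-C\|x\|)\sigma .
$$

For small $r_0$, Young's inequality gives (3.1). To obtain (3.2), let $y$ be the point of $\mathcal K$ nearest to $c(x)$, use $f=\ell_*-\nu_c^*\cdot c$, and enlarge $C_0$. ∎

None of our assertions is affected by an equivalent renorming. From now on $X$ is a Hilbert space, and $U$ is any fixed closed convex neighborhood of $0$ contained in the ball of radius $r_0$.

Let $\pi$ be the projection onto $\mathcal K$. The function $\frac12d(y)^2$ has the Lipschitz gradient $y-\pi y$, whose last $p$ components are nonnegative. The *multiplier estimate* at $x$ is the unit vector $\tilde\nu$ in the direction of

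$$
\bigl(1,\ \rho\,(\tilde c(x)-\pi\tilde c(x))\bigr).
$$

Then $\tilde\Psi_\rho'(x)$ is a positive multiple of $\tilde\nu\cdot\tilde F'(x)$.

Let $\mathcal M$ be the set of unit Fritz John multipliers with $\operatorname{ind}\nu<\max(D,1)$. It contains $\nu^*/|\nu^*|$. It is compact, because negative definiteness on a finite-dimensional subspace is an open condition.

**PROPOSITION 3.2.** *For every $\eta>0$ there are $\delta_1,\rho_1>0$ with the following property. If $\tilde F$ is a $\delta_1$-perturbation, $\rho\ge\rho_1$, and $\tilde x$ minimizes $\tilde\Psi_\rho$ on $U$, then the multiplier estimate $\tilde\nu$ at $\tilde x$ satisfies*

$$
\|\tilde x\|<\eta,\qquad\tilde\nu\cdot\tilde F'(\tilde x)=0,\qquad\operatorname{dist}(\tilde\nu,\mathcal M)<\eta .
$$

*Proof.* Let $F_j=(f_j,c_j)$ be $\delta_j$-perturbations with $\delta_j\to0$, and let $\rho_j\to\infty$. Let $x_j$ minimize the corresponding penalty functions on $U$, with multiplier estimates $\nu_j$. It suffices to show that $x_j\to0$ and that every cluster point of $\{\nu_j\}$ lies in $\mathcal M$.

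(I) Put $d_j=d(c_j(x_j))$. Comparison with a feasible point of norm at most $\delta_j$ gives $f_j(x_j)+\frac12\rho_jd_j^2\le C\delta_j$. By (3.2),

$$
\alpha_0\|x_j\|^2\le C\delta_j+C_0d_j-\tfrac12\rho_jd_j^2\le C(\delta_j+\rho_j^{-1}).
$$

Thus $x_j\to0$, and $\nu_j\cdot F_j'(x_j)=0$ for large $j$. Pass to a subsequence with $\nu_j\to\nu$. Then $\nu$ is a unit Fritz John multiplier. If $D=0$, then $\nu=\nu^*/|\nu^*|\in\mathcal M$.

Suppose therefore that $D\ge1$. Assume for a contradiction that $\ell_\nu''(0)$ is negative definite on a subspace $E\subset N$ of dimension $D$.

(II) Minimality of $x_j$ has two consequences for large $j$:

$$
x\in U,\ c_j(x)=c_j(x_j)\ \Longrightarrow\ \nu_j\cdot F_j(x)\ge\nu_j\cdot F_j(x_j), \tag{3.3}
$$

$$
c_j'(x_j)z=0\ \Longrightarrow\ \nu_j\cdot F_j''(x_j)(z,z)\ge0. \tag{3.4}
$$

The first holds because the penalty term has the same value at $x$ and $x_j$. For the second, note that $c_j(x_j+sz)-c_j(x_j)=\frac12s^2c_j''(x_j)(z,z)+o(s^2)$. Since $d^2$ has a Lipschitz gradient and $f_j'(x_j)z=0$, the increment of the penalty function along $sz$ is a positive multiple of $s^2\nu_j\cdot F_j''(x_j)(z,z)$, up to $o(s^2)$.

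(III) The space $V=N^\perp\oplus E$ has dimension $n$, and $V\cap\ker A=E$. By compactness of its unit sphere there are $\kappa,\gamma>0$ such that

$$
z\in V,\ |Az|\le\kappa\|z\|\ \Longrightarrow\ \ell_\nu''(0)(z,z)\le-\gamma\|z\|^2. \tag{3.5}
$$

Choose $r\in(0,1]$ so that, for all large $j$, the closed ball of radius $r$ about $x_j$ lies in $U$, and on this ball

$$
\|c_j'(x)-A\|\le\kappa,\qquad\|\nu_j\cdot F_j''(x)-\ell_\nu''(0)\|\le\gamma/2 .
$$

For $z\in V$ with $\|z\|\le r$, define $G_j(z)=c_j(x_j+z)-c_j(x_j)\in\mathbb R^n$.

If $G_j(z)=0$, then $|Az|\le\kappa\|z\|$. By (3.5) and Taylor's theorem,

$$
\nu_j\cdot F_j(x_j+z)-\nu_j\cdot F_j(x_j)\le-\tfrac\gamma4\|z\|^2,
$$

so (3.3) forces $z=0$. In the same way, (3.4) and (3.5) show that $G_j'(0)$ is injective on $V$. Hence $0$ is the only zero of $G_j$, and it is nondegenerate.

(IV) Write the elements of $V$ as $t+e$ with $t\in N^\perp$ and $e\in E$, and define

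$$
M(t+e)=At+\tfrac12c''(0)(e,e).
$$

We claim that $M$ vanishes only at $0$. Suppose $M(t+e)=0$. Since $\nu_c\cdot A=-\nu_0f'(0)$,

$$
\ell_\nu''(0)(e,e)=\nu_0f''(0)(e,e)-2\nu_c\cdot At=\nu_0\bigl(f''(0)(e,e)+2f'(0)t\bigr).
$$

The same identity holds for $\nu^*$. Therefore $\ell_\nu''(0)(e,e)=\nu_0\,\ell_*''(0)(e,e)\ge0$. This gives $e=0$, and then $t=0$.

(V) We compute the Brouwer degree [6] of $M$ at $0$ on the open unit ball $\Omega$ of $V$ in two ways.

For $0<s\le r$, the map $t+e\mapsto s^{-2}G_j(s^2t+se)$ has degree $\pm1$ by (III). As $j\to\infty$ it converges uniformly on $\overline\Omega$ to $s^{-2}c(s^2t+se)$. As $s\to0$ the latter converges uniformly to $M$. By (IV), $M$ has degree $\pm1$.

On the other hand, $A(X)$ is a proper subspace of $\mathbb R^n$. By Sard's theorem, $M$ has regular values $y\notin A(X)$ arbitrarily near $0$. Every preimage $t+e$ of such a $y$ has $e\ne0$, and $t-e$ is another preimage of the same norm. So the degree is even. This contradiction shows that $\nu\in\mathcal M$. ∎

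For the converse we need a way to destroy minimizers, and we use the familiar device of disjoint bump functions. Fix a smooth $\theta:X\to[0,1]$ with $\theta(0)=1$, with support in the ball of radius $\frac12$, and with bounded first and second derivatives. Given an orthonormal sequence $\{e_k\}$ and $0<s\le1$, put

$$
\theta_k(x)=\theta(x/s-e_k).
$$

The supports of these functions are uniformly separated. So for bounded coefficients $a_k$, the sum $\sum a_k\theta_k$ is smooth, and its $C^2$ norm is at most $Cs^{-2}\sup_k|a_k|$.

**LEMMA 3.3.** *Let $S\subset X$ contain all the points $se_k$. Let $\Psi:S\to\mathbb R$ have finite infimum $v$, and suppose that $\Psi(se_k)\le v+\tau$ for all $k$, where $\tau>0$. Then there are $a_k\in[0,3\tau]$ such that $\Psi-\sum a_k\theta_k$ does not attain its infimum on $S$.*

*Proof.* Let $v_k(a)$ be the infimum of $\Psi-a\theta_k$ on $S\cap\operatorname{supp}\theta_k$. It is continuous in $a$, with $v_k(0)\ge v$ and $v_k(3\tau)\le v-2\tau$. Choose $a_k$ so that $v_k(a_k)=v-2\tau+\tau/k$. Then $\Psi-\sum a_k\theta_k$ has infimum $v-2\tau$ and exceeds this value at every point of $S$. ∎

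We can now prove the main result.

**THEOREM 3.4.** *Let $X$ be a Banach space, let the data of* (1.1) *be $C^2$ near $0$, and let* (PM) *hold. For every sufficiently small closed convex neighborhood $U$ of $0$, the following are equivalent.*

(a) *There is $\delta>0$ such that* (1.2) *has a solution for every $\delta$-perturbation.*

(b) *There is $\delta>0$ such that, for every $\delta$-perturbation, each sequence $z_j\in U$ with $d(\tilde c(z_j))\to0$ and $\limsup\tilde f(z_j)\le\tilde v$ has a subsequence converging in norm to a solution of* (1.2).

(c) *There are $\delta,\rho_0>0$ such that $\tilde\Psi_\rho$ attains its minimum on $U$ for every $\delta$-perturbation and every $\rho\ge\rho_0$.*

(d) *Every Fritz John multiplier $\nu$ with $\operatorname{ind}\nu<D$ is Legendre.*

*Every solution of* (1.2) *has norm at most $C\sqrt\delta$. For small $\delta$ it is therefore a local solution of the perturbed problem without the restriction $x\in U$.*

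*Proof.* A solution $\tilde x$ of (1.2) has $f(\tilde x)\le C\delta$ and $d(c(\tilde x))\le\delta$, so the last statement follows from (3.2). Clearly (b) implies (a). Steps (I)–(III) show that (d) implies (b) and (c). Steps (IV)–(VII) show that both (a) and (c) fail when (d) fails.

(I) Assume (d). Every $\bar\nu\in\mathcal M$ is Legendre; for $D=0$ this follows from (PM). Hence there are $\beta,\Gamma>0$ and an orthogonal projection $P$ of finite rank such that

$$
\ell_{\bar\nu}''(0)(z,z)\ge2\beta\|z\|^2-\Gamma\|Pz\|^2\qquad\text{for all }z\in X.
$$

With $\beta$ in place of $2\beta$, this inequality survives small changes of the form in norm. Since $\mathcal M$ is compact, there is $\eta>0$ with the following properties. The ball of radius $\eta$ lies in $U$. For each $\nu$ with $\operatorname{dist}(\nu,\mathcal M)\le\eta$ there are $\beta,\Gamma,P$ as above such that every $\eta$-perturbation satisfies

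$$
\nu\cdot\tilde F''(x)(z,z)\ge\beta\|z\|^2-\Gamma\|Pz\|^2\qquad(\|x\|\le\eta,\ z\in X). \tag{3.6}
$$

Take $\delta_1,\rho_1$ from Proposition 3.2. Put $\delta=\min(\eta,\delta_1/2)$ and $\rho_0=\rho_1$, and fix a $\delta$-perturbation $\tilde F$.

(II) We claim that a sequence $z_j\in U$ has a convergent subsequence whenever

$$
\rho_j\ge\rho_0\quad\text{and}\quad\tilde\Psi_{\rho_j}(z_j)-\inf_U\tilde\Psi_{\rho_j}\to0 .
$$

We use the Borwein–Preiss principle [3] in its Hilbert space form [5, Chap. 1, Thm. 4.2]. It states that if $\Psi$ is lower semicontinuous and bounded below, $\Psi(z)<\inf\Psi+\epsilon$, and $\lambda>0$, then there are $x,q$ with $\|q-z\|<\lambda$ and $\|x-q\|<\lambda$ such that $x$ minimizes $\Psi+\epsilon\lambda^{-2}\|\cdot-q\|^2$.

Apply it to $\tilde\Psi_{\rho_j}$, extended by $+\infty$ outside $U$, with suitable $\epsilon_j\to0$ and $\lambda=\epsilon_j^{1/4}$. We obtain a bounded sequence $q_j$ and points $x_j$ with $x_j-z_j\to0$. Each $x_j$ minimizes on $U$ the penalty function, with parameter $\rho_j$, of

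$$
F_j=\bigl(\tilde f+\sqrt{\epsilon_j}\,\|\cdot-q_j\|^2,\ \tilde c\bigr).
$$

For large $j$ this is a $\delta_1$-perturbation. By Proposition 3.2, $\|x_j\|<\eta$, and the multiplier estimates satisfy $\nu_j\cdot F_j'(x_j)=0$ and $\operatorname{dist}(\nu_j,\mathcal M)<\eta$.

Pass to a subsequence with $\nu_j\to\nu$. Then $\nu\cdot\tilde F'(x_j)\to0$ in norm. Integrating (3.6) along a segment gives

$$
\beta\|x_i-x_j\|^2\le\bigl(\nu\cdot\tilde F'(x_i)-\nu\cdot\tilde F'(x_j)\bigr)(x_i-x_j)+\Gamma\|P(x_i-x_j)\|^2 .
$$

Along a further subsequence $Px_j$ converges, so $x_j$ is a Cauchy sequence. This proves the claim.

(III) Taking $\rho_j$ constant in (II) proves (c).

Now let $x_\rho$ minimize $\tilde\Psi_\rho$ on $U$. The minimum $v(\rho)$ is nondecreasing in $\rho$ and at most $\tilde v$. Since $\tilde f$ is bounded on $U$, we have $d(\tilde c(x_\rho))\to0$ as $\rho\to\infty$. By (II), $x_\rho$ converges along some sequence $\rho\to\infty$ to a feasible point $\bar x$. Then

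$$
\tilde v\le\tilde f(\bar x)\le\lim_{\rho\to\infty}v(\rho)\le\tilde v,
$$

so $v(\rho)\to\tilde v$.

Given $z_j$ as in (b), choose $\rho_j\to\infty$ so slowly that $\rho_jd(\tilde c(z_j))^2\to0$. Then (II) applies to $z_j$. The limit of a convergent subsequence is feasible and has value at most $\tilde v$. This proves (b).

(IV) Suppose now that (d) fails. Let $\nu$ be a unit multiplier that is not Legendre and has $\operatorname{ind}\nu<D$. We first perturb the gradients so that the constraints exclude all negative directions of $\ell_\nu''(0)$.

Take a subspace of $N$ of maximal dimension on which $\ell_\nu''(0)$ is negative definite. Let $N_1$ be its orthogonal complement in $N$ with respect to this form. By maximality, $\ell_\nu''(0)\ge0$ on $N_1$. Moreover,

$$
N_1=N\cap\ker b_1\cap\dots\cap\ker b_{D-1}
$$

for some bounded linear functionals $b_i$, possibly zero.

The vectors $\nu$ and $\nu^*$ are linearly independent. Otherwise $\nu$ would be a positive multiple of $\nu^*$, and hence Legendre. So $W=\{\nu,\nu^*\}^\perp\subset\mathbb R^{1+n}$ has dimension $n-1$. It contains the range of $F'(0)$, which has dimension $n-D$. Let $u_1,\dots,u_{D-1}$ be a basis of a complement of this range in $W$, and put $Bx=\sum_ib_i(x)u_i$. For small $\varepsilon>0$ define

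$$
\nu^\varepsilon=\nu+\varepsilon\nu^*,\qquad u=\frac{\nu^\varepsilon}{|\nu^\varepsilon|^2},\qquad (f^1,\hat c)=F^1=F+\varepsilon B-\varepsilon\,\ell_*\,u .
$$

Then

$$
\nu^\varepsilon\cdot F^1=\ell_\nu,\qquad\nu^*\cdot F^1=(1-\varepsilon\,\nu^*\cdot u)\,\ell_* . \tag{3.7}
$$

By the choice of the $u_i$, the kernel of $(F^1)'(0)=F'(0)+\varepsilon B$ is $N_1$. The second identity in (3.7) shows that $(f^1)'(0)$ is a combination of the components of $\hat c'(0)$. Hence $\ker\hat c'(0)=N_1$.

Finally, put $\hat f=f^1-\varepsilon\sum_{i>m}\hat c_i$ and $\hat F=(\hat f,\hat c)$. Obtain $\hat\nu$ from $\nu^\varepsilon$ by adding $\varepsilon\nu_0^\varepsilon$ to each of its last $p$ components. Then $\hat F(0)=0$, the map $\hat F'(0)$ vanishes on $N_1$, and

$$
\hat\nu\cdot\hat F=\ell_\nu,\qquad\hat\nu_0>0,\qquad\hat\nu_i>0\quad(i>m). \tag{3.8}
$$

The $C^2$ distance from $\hat F$ to $F$ on $U$ is at most $C\varepsilon$.

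(V) We check that $\hat F$ retains quadratic growth on all of $U$. Let $x\in U$, $y=\pi\hat c(x)$, and $\hat d=d(\hat c(x))$. We have $|\hat c(x)-c(x)|\le C\varepsilon\|x\|$ and $|\ell_*(x)|\le C\|x\|^2$, with $C$ independent of $\varepsilon$. By (3.7) and (3.1),

$$
\begin{aligned}
f^1(x)&\ge\ell_*(x)-\nu_c^*\cdot y-C\varepsilon\|x\|^2-C\hat d\\
&\ge\alpha_0\|x\|^2-C_0(\hat d+C\varepsilon\|x\|)^2-C\varepsilon\|x\|^2-C\hat d .
\end{aligned}
$$

Also $\sum_{i>m}\hat c_i(x)\le n\hat d$, and $\hat d$ is bounded on $U$. Hence, for all small $\varepsilon$,

$$
\hat f(x)\ge\tfrac{\alpha_0}2\|x\|^2-C\,d(\hat c(x))\qquad(x\in U). \tag{3.9}
$$

Fix such an $\varepsilon$. Below, $O$ and $o$ refer to $s\to0$. They may depend on $\varepsilon$, but are uniform in $x$ and $k$.

(VI) The form $\ell_\nu''(0)$ is nonnegative on $N_1$ and is not coercive on any closed subspace of finite codimension. By induction we find an orthonormal sequence $e_k\in N_1$ with $\ell_\nu''(0)(e_k,e_k)\to0$. After passing to a subsequence,

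$$
\tfrac12\hat F''(0)(e_k,e_k)\to w=(w_0,w_c),\qquad\hat\nu\cdot w=0 .
$$

For each small $s$, discard the finitely many $k$ for which this sequence differs from $w$ by more than $s$. For the remaining $k$ we have $\hat F(se_k)=s^2w+o(s^2)$. Define

$$
\tilde c=\hat c-s^2w_c-\sum_k\bigl(\hat c(se_k)-s^2w_c\bigr)\theta_k .
$$

Then $\tilde c-\hat c=o(1)$ in $C^2$, and

$$
\tilde c(se_k)=0,\qquad\tilde c(x)=\hat c(x)-s^2w_c+o(s^2)\quad(x\in U). \tag{3.10}
$$

We claim that

$$
x\in U,\ d(\tilde c(x))\le s^3\ \Longrightarrow\ \hat f(x)\ge s^2w_0-o(s^2). \tag{3.11}
$$

To prove this, we may assume $\hat f(x)\le s^2w_0$. By (3.10), $d(\hat c(x))=O(s^2)$, so (3.9) gives $\|x\|=O(s)$. Let $y=\pi\tilde c(x)$. Then $\hat c(x)=y+s^2w_c+o(s^2)$. Using (3.8) and $\hat\nu\cdot w=0$, we obtain

$$
\ell_\nu(x)=\hat\nu_0\bigl(\hat f(x)-s^2w_0\bigr)+\hat\nu_c\cdot y+o(s^2). \tag{3.12}
$$

The first two terms on the right are nonpositive, and $\ell_\nu(x)=O(s^2)$. Hence $\hat\nu_c\cdot y=O(s^2)$. Since $y\in\mathcal K$ and $\hat\nu_i>0$ for $i>m$, this gives $y=O(s^2)$.

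It follows that $\hat c'(0)x=O(s^2)$. As $\hat c'(0)$ has finite rank and kernel $N_1$, we get $\operatorname{dist}(x,N_1)=O(s^2)$. Therefore

$$
\ell_\nu(x)=\tfrac12\ell_\nu''(0)(x,x)+o(s^2)\ge-o(s^2).
$$

Inserting this in (3.12) proves (3.11).

(VII) Let $S=\{x\in U:\tilde c(x)\in\mathcal K\}$. The points $se_k$ belong to $S$ and have $\hat f(se_k)=s^2w_0+o(s^2)$. By (3.11), their values are within some $\tau=o(s^2)$ of $\inf_S\hat f$. Lemma 3.3 provides $\tilde f=\hat f-\sum a_k\theta_k$, with $\tilde f-\hat f=o(1)$ in $C^2$, that does not attain its infimum on $S$.

Given $\delta>0$, choose first $\varepsilon$ and then $s$ so small that $(\tilde f,\tilde c)$ is a $\delta$-perturbation. This shows that (a) fails.

For (c), take any $\rho$ so large that $\Psi=\hat f+\frac\rho2d(\tilde c)^2$ is at least $s^2w_0$ at every point of $U$ where $d(\tilde c)>s^3$. By (3.11), the values $\Psi(se_k)$ are within the same $\tau$ of $\inf_U\Psi$, provided $\tau=o(s^2)$ was chosen to cover the error terms above. Lemma 3.3, now with $S=U$, gives a $\delta$-perturbation whose penalty function with parameter $\rho$ has no minimizer on $U$. As $\rho$ is arbitrarily large, (c) fails. ∎

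Under (PM), the criterion holds in each of the following situations.

- The Fritz John multiplier is unique up to scaling. In particular this covers linearly independent gradients, so Example 2.1 has the fewest constraints possible under MFCQ.
- Every Fritz John multiplier has a Hessian that is coercive on $\mathcal H$.
- MFCQ holds and the constraint Hessians at $0$ are compact. Every $\ell_\nu''(0)$ is then a compact perturbation of a positive multiple of $\ell_*''(0)$.

The next example shows that the criterion reaches beyond these cases, and that the threshold $D$ matters for every $D\ge1$.

**Example 3.5.** Let $x=(t,a,u)\in\mathbb R\times\mathbb R^j\times\ell^2$. Minimize $t$ subject to

$$
t\ge|a|^2+\|u\|^2\quad(\text{listed }D\text{ times}),\qquad t\ge-3|a|^2-\|u\|^2 .
$$

There are $D+1$ constraints, their gradients at $0$ have rank one, and MFCQ and (PM) hold. A multiplier with $\nu_0=1$ and weight $\vartheta\in[0,1]$ on the last constraint has Hessian

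$$
2(1-4\vartheta)|a|^2+2(1-2\vartheta)\|u\|^2 .
$$

It is Legendre for $\vartheta<\frac12$ and has infinite index for $\vartheta>\frac12$. For $\vartheta=\frac12$ it is not Legendre and has index $j$. By Theorem 3.4, all small perturbations are solvable if and only if $j\ge D$.

Thus existence can be restored by adding directions of *negative* curvature, and destroyed by repeating a constraint. For $j\ge D$ existence holds although adding $\varepsilon>0$ to the right side of the last constraint produces a feasible set that is not weakly closed.

By scaling, the theorem also gives a global existence result.

**COROLLARY 3.6.** *Let $Q_0,\dots,Q_n$ be bounded quadratic forms on a Hilbert space, with $Q_0$ coercive. Suppose that every combination $\sum\nu_iQ_i$ with $\nu\ne0$, $\nu_0\ge0$, $\nu_c\in\mathbb R^m\times[0,\infty)^p$, and Morse index less than $n$ is a Legendre form. Then, for all bounded linear functionals $b_i$ and all constants $\gamma_i$, the problem*

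$$
\text{minimize }Q_0(x)+b_0(x)\quad\text{subject to}\quad\bigl(Q_i(x)+b_i(x)+\gamma_i\bigr)_{i=1}^n\in\mathcal K
$$

*has a global solution whenever it is feasible.*

*Proof.* The homogeneous problem $F=(Q_0,\dots,Q_n)$ satisfies (PM) with $\nu^*=(1,0)$. It has $D=n$ and satisfies (d). Let $x_0$ be a feasible point of the given problem. Rescaling $x$ by $s>0$ replaces $b_i$ by $sb_i$ and $\gamma_i$ by $s^2\gamma_i$. The result is an $O(s)$-perturbation of $F$ with feasible point $sx_0$. Since $Q_0$ is coercive, every point at least as good as $sx_0$ has norm $O(s)$, and so lies in $U$ for small $s$. Theorem 3.4(a) now applies. ∎

We close by noting the scope of the converse in Theorem 3.4. It uses general $C^2$ perturbations and concerns minimization over the fixed neighborhood $U$. When (I) fails, some perturbed problems have no minimizer over $U$. We do not claim that they then have no local solutions at all, although Example 2.1 shows that this can happen under a mere change of right-hand side.
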